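# BELIEF REVISION WITH FINITELY MANY ERRORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kelly, Schulte and Hendricks showed that every discoverable theory can be discovered by AGM belief revision. They asked whether this remains so when only finitely many false conjectures are allowed. We prove that it does. For any method that answers countably many questions in the limit, some AGM method answers them too, and on each data stream is refuted no more often than the given method errs. We also represent all reliable AGM methods by nested systems of spheres, and we extend the result on finitely many errors to any countable stock of observations presented in any order, allowing priors that are not well-founded. Finally, we consider programs that enumerate observational axioms for their conjectures. Over a finite alphabet, the AGM axioms do not restrict such programs when finitely many errors are required, although they can do so when infinitely many are allowed.

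## 1. CONSERVATISM AND ERROR

There are two things one might want from inquiry in the long run. One is that each question should eventually receive the right answer. The other is that one's beliefs, taken together, should eventually be true. When there are infinitely many questions, the first does not bring the second with it. A scientist may correct each of her mistakes and still hold a false theory on every day of her career.

Kelly, Schulte and Hendricks (1997), henceforth KSH, proved that the revision axioms of Alchourrón, Gärdenfors and Makinson (1985) are no obstacle to the first aim. Their method conjectures a complete data stream and keeps it until it is refuted.[1] Since it has only countably many conjectures, it is false at every stage on all but countably many streams. KSH left open whether an AGM method can achieve both aims whenever some method can. They also asked for a representation of the reliable AGM methods that err infinitely often, and about the effects of unordered data and of computability.

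Later work has treated first-order inquiry (Martin and Osherson, 1997), iterated revision (Kelly, 1999), and identification of the actual world (Baltag, Gierasimczuk and Smets, 2019). The closest result is the universality theorem of Baltag, Gierasimczuk and Smets (2016): given any countable stock of observations, a question that can be answered in the limit can be answered by conditioning a plausibility order. That theorem concerns a single question. It does not settle the problem of KSH, since infinitely many answerable questions cannot in general be merged into one answerable question.

We take up all four of these problems. Proposition 2 strengthens the universality theorem of KSH by a bound that holds on each stream at each time, and thereby answers the first. Proposition 4 gives the representation. Proposition 5 extends the theorem of Baltag, Gierasimczuk and Smets to countably many questions that can be answered together with finitely many errors. Propositions 6 and 7 concern computable inquiry.

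## 2. THEORY DISCOVERY AND REVISION

Data come from an alphabet $\Sigma$, which is either $\omega$ or a finite set with at least two members. The set of data streams is $\mathcal N=\Sigma^\omega$, and a *proposition* is a subset of $\mathcal N$. For a finite sequence $e$, let $|e|$ be its length and $[e]$ the set of streams extending it. These *fans* generate the topology of $\mathcal N$. We write $d\sqsubseteq e$ when $d$ is an initial segment of $e$, $\varepsilon|n$ for the first $n$ entries of $\varepsilon$, and $eq$ for $e$ followed by $q$.

A *method* $\delta$ assigns a proposition to each finite sequence. It *errs* on $\varepsilon$ at stage $n$ if $\varepsilon\notin\delta(\varepsilon|n)$. A *question* $\mathcal Q$ is a partition of $\mathcal N$, and $\mathcal Q(\varepsilon)$ is the cell containing $\varepsilon$. A *problem* is a nonempty countable set of questions.

**Definition 1** *Reliability*

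1. *$\delta$ answers $\mathcal Q$ $\iff$ for each $\varepsilon$ and all sufficiently large $n$, $\emptyset\ne\delta(\varepsilon|n)\subseteq\mathcal Q(\varepsilon)$.*
2. *$\delta$ solves $\Pi$ $\iff$ $\delta$ answers each question in $\Pi$.*
3. *$\delta$ truly solves $\Pi$ $\iff$ $\delta$ solves $\Pi$ and errs only finitely often on each stream.*

This covers the four criteria of KSH. Let $\Lambda$ be a nonempty countable set of propositions closed under complementation. *Piecemeal* discovery of the complete $\Lambda$ truth is the solution of
$$\Pi_\Lambda=\{\{\mathcal H,\overline{\mathcal H}\}:\mathcal H\in\Lambda\}.$$
*Uniform* discovery is the solution of the problem whose only question is the partition into complete $\Lambda$-theories. *True* discovery, of either kind, is true solution. For a single question, any solution can be turned into a true one by weakening its conjectures to cells.

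Say that $\mathcal Q$ is *locally constant on* $\mathcal K$ if each $\varepsilon\in\mathcal K$ has a neighborhood $U$ with $\mathcal K\cap U\subseteq\mathcal Q(\varepsilon)$. For $\{\mathcal H,\overline{\mathcal H}\}$, this says that $\mathcal H$ is clopen in $\mathcal K$.

KSH (proposition 2) show that a method arises from an AGM operator, by revising either the initial or the current theory on the data, exactly when it meets two conditions:

(A1) $\emptyset\ne\delta(e)\subseteq[e]$.

(A2) If $\delta(e)\cap[eq]\ne\emptyset$, then $\delta(eq)=\delta(e)\cap[eq]$.

Their proof does not depend on the size of the alphabet. We call these the AGM *methods*. By (A2), an AGM method that is once true on a stream remains true on it.

Call $eq$ a *refutation* of $\delta$ if $\delta(e)\cap[eq]=\emptyset$. Let $R_\delta$ consist of the refutations of $\delta$ together with the empty sequence. Call a set $R$ of finite sequences *admissible* if each $e$ has an immediate extension outside $R$, and put
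$$\gamma_R(e)=\{\varepsilon\in[e]:\varepsilon|n\notin R\text{ for all }n>|e|\}.$$
The following facts will be used throughout. The third is essentially proposition 4(1) of KSH.

**Proposition 1**

1. *If $R$ is admissible, then $\gamma_R$ is an* AGM *method with closed conjectures.*
2. *If $\delta$ is an* AGM *method, then $R_\delta$ is admissible and $\mathrm{cl}(\delta(e))=\gamma_{R_\delta}(e)$. For $\varepsilon$ in this set and $n\ge|e|$, we have $\delta(\varepsilon|n)=\delta(e)\cap[\varepsilon|n]$.*
3. *If an* AGM *method $\delta$ answers $\mathcal Q$, then $\mathcal Q$ is locally constant on each $\mathrm{cl}(\delta(e))$.*

Proof: (1) The set $\gamma_R(e)$ is closed by definition. It is nonempty because $e$ can be extended forever outside $R$. Its intersection with $[eq]$ is empty if $eq\in R$ and is $\gamma_R(eq)$ otherwise.

(2) Admissibility follows from (A1). Let $\varepsilon\in[e]$. By induction, $\delta(\varepsilon|n)=\delta(e)\cap[\varepsilon|n]\ne\emptyset$ so long as no refutation has occurred after $e$. At the first such refutation, $\delta(e)\cap[\varepsilon|n]$ is empty.

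(3) Suppose $\delta(d)$ is included in a cell $P$. By (2), all later conjectures along any stream in $\mathrm{cl}(\delta(d))$ are included in $P$. Since $\delta$ answers $\mathcal Q$, it follows that $\mathrm{cl}(\delta(d))\subseteq P$. Now let $\varepsilon\in\mathrm{cl}(\delta(e))$, and choose $n\ge|e|$ with $\delta(\varepsilon|n)\subseteq\mathcal Q(\varepsilon)$. Then
$$\mathrm{cl}(\delta(e))\cap[\varepsilon|n]=\mathrm{cl}(\delta(\varepsilon|n))\subseteq\mathcal Q(\varepsilon).\qquad\Box$$

## 3. TRUE DISCOVERY AS BELIEF REVISION

An AGM method may adopt a new theory only when it has been refuted. The theory must be strong enough for the data to settle every question from then on. If it is also to be true, it must not be too strong. We obtain such a theory by looking ahead at the courses of inquiry on which a given method never again contradicts itself.

**Proposition 2** *Suppose that $\delta$ solves $\Pi$. Then $\Pi$ is solved by an* AGM *method $\gamma$ with closed conjectures such that, for each $\varepsilon$ and $n$,*
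$$\bigl|\{m\le n:\varepsilon|m\text{ is a refutation of }\gamma\}\bigr|\ \le\ \bigl|\{m<n:\varepsilon\notin\delta(\varepsilon|m)\}\bigr|.$$
*On each stream on which $\delta$ errs only finitely often, so does $\gamma$.*

Proof: We first arrange that $\delta$ satisfies (A1). List $\Pi$ as $\mathcal Q_0,\mathcal Q_1,\dots$, allowing repetitions. If $\delta(e)$ is a nonempty subset of a cell of $\mathcal Q_i$, let $P_i(e)$ be that cell. Otherwise let $P_i(e)=\mathcal N$. Put
$$\delta'(e)=[e]\cap\bigcap_{i<k}P_i(e),$$
where $k\le|e|$ is greatest such that this set is nonempty. Then $\delta'$ satisfies (A1) and errs only where $\delta$ does. Given $\varepsilon$ and $i$, for all large $n$ we have $P_j(\varepsilon|n)=\mathcal Q_j(\varepsilon)$ for every $j\le i$, and hence $k>i$. So $\delta'$ solves $\Pi$, and we replace $\delta$ by $\delta'$.

For $r\sqsubseteq e$, let
$$J_r(e)=\bigcap\{\delta(d):r\sqsubseteq d\sqsubseteq e\}.$$
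Call $\varepsilon\in[r]$ *coherent from $r$* if $J_r(\varepsilon|n)\ne\emptyset$ for all $n\ge|r|$. Call $eq$ an *exit from $r$* if $r\sqsubseteq e$, $J_r(e)\cap[eq]\ne\emptyset$ and $J_r(eq)=\emptyset$. For each exit $eq$, choose one stream in $J_r(e)\cap[eq]$. Let $F(r)$ consist of these chosen streams and the streams coherent from $r$. We need three facts.

(i) *$F(r)$ is closed, and each chosen stream is isolated in it.*

If $\varepsilon\in[r]$ is not coherent from $r$, take its shortest initial segment $d\sqsupseteq r$ with $J_r(d)=\emptyset$. No coherent stream extends $d$, and every exit other than $d$ is incomparable with $d$. So $F(r)\cap[d]$ has at most one member. Both claims follow.

(ii) *If $r\sqsubseteq e$ and $J_r(e)$ meets $[eq]$, then $F(r)$ meets $[eq]$.*

If $eq$ is not an exit, then $J_r(eq)$ is a nonempty subset of $[eq]$, so it meets some $[eqq']$. Continuing in this way, we either reach an exit or generate a coherent stream. In particular, $F(r)\neq\emptyset$, because $J_r(r)=\delta(r)$ meets some $[rq]$.

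(iii) *If $J_r(e)\ne\emptyset$ and $\delta(e)$ is included in a cell $P$ of some $\mathcal Q\in\Pi$, then $F(r)\cap[e]\subseteq P$.*

Let $\varepsilon\in F(r)\cap[e]$. If $\varepsilon$ is coherent, then $\delta(\varepsilon|n)$ meets $P$ for all $n\ge|e|$. It is also eventually included in $\mathcal Q(\varepsilon)$, so $\mathcal Q(\varepsilon)=P$. If $\varepsilon$ was chosen for an exit $dq$, then $e\sqsubseteq d$, since $J_r(e)\ne\emptyset$. Hence $\varepsilon\in J_r(d)\subseteq\delta(e)\subseteq P$.

Now define $\gamma(\emptyset)=F(\emptyset)$ and
$$\gamma(eq)=\begin{cases}\gamma(e)\cap[eq]&\text{if this is nonempty,}\\ F(eq)&\text{otherwise.}\end{cases}$$
By (i) and (ii), $\gamma$ is an AGM method with closed conjectures. Fix $\varepsilon$. Let $n_0=0$, and let $n_1<n_2<\cdots$ be the stages at which $\gamma$ is refuted on $\varepsilon$.

Whenever $n_{k+1}$ exists, $F(\varepsilon|n_k)$ misses $[\varepsilon|n_{k+1}]$. By (ii), $\varepsilon\notin J_{\varepsilon|n_k}(\varepsilon|(n_{k+1}-1))$. So $\delta$ errs at some stage $m$ with $n_k\le m<n_{k+1}$. These intervals are disjoint, which gives the inequality.

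Let $\mathcal Q\in\Pi$. If there are infinitely many $n_k$, then (iii), with $e=r=\varepsilon|n_k$, gives $F(\varepsilon|n_k)\subseteq\mathcal Q(\varepsilon)$ for all large $k$. So $\gamma(\varepsilon|n)\subseteq\mathcal Q(\varepsilon)$ for all large $n$.

Otherwise let $r=\varepsilon|n_k$ for the last $n_k$. For $n\ge|r|$ we have $\gamma(\varepsilon|n)=F(r)\cap[\varepsilon|n]\neq\emptyset$. Since $F(r)$ is closed, it contains $\varepsilon$, so all these conjectures are true. If $\varepsilon$ is a chosen stream, they eventually equal $\{\varepsilon\}$, by (i). If $\varepsilon$ is coherent, they are eventually included in $\mathcal Q(\varepsilon)$, by (iii). Thus $\gamma$ solves $\Pi$.

Finally, if $\delta$ errs only finitely often on $\varepsilon$, the inequality shows that there is a last $n_k$. We have just seen that $\gamma$ is true from that stage on. □

Omitting the claims about refutations and errors gives proposition 3 of KSH. Retaining them answers their open question, and leads to a characterization of the truly solvable problems.

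Recall that a *Grove system* (Grove, 1988) is a family $\Gamma$ of propositions, totally ordered by inclusion and containing $\mathcal N$, such that each nonempty proposition $\mathcal P$ meets a least member of $\Gamma$. The intersection of $\mathcal P$ with that member is written $\Gamma(\mathcal P)$.

**Proposition 3** *For any problem $\Pi$, the following statements are equivalent:*

1. *Some method truly solves $\Pi$.*
2. *Some* AGM *method truly solves $\Pi$.*
3. *$\mathcal N$ is a countable union of closed sets on each of which every question in $\Pi$ is locally constant.*
4. *$\Pi$ is truly solved by $e\mapsto\Gamma([e])$, where $\Gamma$ consists of $\mathcal N$ and closed sets $\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots$ with union $\mathcal N$.*

*For $\Pi=\Pi_\Lambda$, they are also equivalent to:*

5. *Every intersection of finite unions of members of $\Lambda$ is $F_\sigma$.*

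Proof: Proposition 2 shows that (1) implies (2). If $\gamma$ witnesses (2), the sets $\mathrm{cl}(\gamma(e))$ witness (3), by proposition 1(3).

Given nonempty sets $C_0,C_1,\dots$ as in (3), let $\mathcal S_n=C_0\cup\dots\cup C_n$. If $n$ is least with $\varepsilon\in C_n$, then $\Gamma([\varepsilon|m])=C_n\cap[\varepsilon|m]$ for all large $m$. This gives (4), which implies (1).

For (5), let $f:\mathcal N\to2^\Lambda$ record the truth values of the members of $\Lambda$. Statement (3) says that $f$ has continuous restrictions to the members of a countable closed cover. The theorem of Jayne and Rogers (1982) says that a function from a Polish space to a separable metric space has this property just in case preimages of $F_\sigma$ sets are $F_\sigma$. It suffices to check preimages of closed sets, and these are exactly the sets described in (5). □

The connection between closed covers and finitely many restarts is familiar from the backtrack game (Andretta, 2006). De Brecht (2013) develops its counterpart for countably based spaces.

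The demand for eventual truth cannot be replaced here by the demand for truth infinitely often. Let $\Lambda_1$ consist of the propositions "only 0 occurs from position $n$ on" and their complements. KSH (section 2) show that every solution of $\Pi_{\Lambda_1}$ errs infinitely often on some stream. An AGM solution must be false at *every* stage on such a stream. But consider the method that conjectures $\{e000\cdots\}$ when $e$ ends in 0, and $[e]$ otherwise. It solves $\Pi_{\Lambda_1}$ and is true infinitely often on every stream.

## 4. RELIABILITY WITH INFINITELY MANY ERRORS

For a member $\mathcal S$ of a Grove system $\Delta$, the *core* of $\mathcal S$ is the union of the members of $\Delta$ properly included in $\mathcal S$.

**Definition 2** *Safe Systems and Nests*

1. *A Grove system $\Delta$ is safe for $\mathcal Q$ $\iff$ all its cores are closed and $\mathcal Q$ is locally constant on each $\Delta([e])$.*
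2. *$\Gamma$ is a nest $\iff$ $\Gamma$ is a family of propositions, totally ordered by inclusion and containing $\mathcal N$, such that each fan meets a least member of $\Gamma$.*

For a nest, $\Gamma([e])$ is defined as before. Proposition 5(1) of KSH says that the AGM methods truly solving $\Pi_\Lambda$ are those given by one Grove system that is safe for all the questions at once.[2] To represent all reliable AGM methods, we let the safe system depend on the question, while keeping all these systems inside one nest.

**Proposition 4** *$\delta$ is an* AGM *method that solves $\Pi$ $\iff$ there is a nest $\Gamma$ such that*

(a) *$\Gamma([e])=\delta(e)$ for each $e$, and*

(b) *for each $\mathcal Q\in\Pi$, some Grove system $\Delta\subseteq\Gamma$ is safe for $\mathcal Q$.*

Proof: ($\Longleftarrow$) Condition (A1) is immediate. If $\Gamma([e])$ meets $[eq]$, then the least member meeting $[e]$ is also the least meeting $[eq]$, so (A2) holds.

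Let $\Delta\subseteq\Gamma$ be safe for $\mathcal Q$, and let $\mathcal S$ be its least member containing $\varepsilon$. The core of $\mathcal S$ is closed and omits $\varepsilon$. So $\Delta([\varepsilon|n])=\mathcal S\cap[\varepsilon|n]$ for all large $n$. By local constancy, these sets are eventually included in $\mathcal Q(\varepsilon)$. Since $\Gamma([e])\subseteq\Delta([e])$ for each $e$, the method $\delta$ answers $\mathcal Q$.

($\Longrightarrow$) List $\Pi$ as $\mathcal Q_0,\mathcal Q_1,\dots$, allowing repetitions, and let $R=R_\delta$. For nonempty $r\in R$, let $r^-$ be its longest proper initial segment in $R$. Let $M_i$ consist of those $r\in R$ such that either $|r|\le i$, or $\delta(r)\cup\delta(r^-)$ is not included in one cell of $\mathcal Q_i$.

Each $M_i$ is admissible, being a subset of $R$. Write $\gamma_i$ for $\gamma_{M_i}$. Since $\delta$ answers $\mathcal Q_i$, each stream has only finitely many initial segments in $M_i$. Since $\bigcup_iM_i=R$, proposition 1(2) yields
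$$(*)\qquad\bigcap_i\gamma_i(e)=\mathrm{cl}(\delta(e)).$$

We claim that $\mathcal Q_i$ is locally constant on $\gamma_i(e)$. Let $m$ be the longest initial segment of $e$ in $M_i$. Then $\gamma_i(e)\subseteq\gamma_i(m)$, so it suffices to consider $\gamma_i(m)$.

Case 1: $\delta(m)$ is not included in one cell. Then every $r\in R$ with $r^-=m$ is in $M_i$. So $\gamma_i(m)=\gamma_R(m)=\mathrm{cl}(\delta(m))$, and proposition 1(3) applies.

Case 2: $\delta(m)$ is included in a cell $P$. Let $\varepsilon\in\gamma_i(m)$. No refutation $r$ after $m$ along $\varepsilon$ is in $M_i$, so by induction each satisfies $\delta(r)\subseteq P$. Thus all conjectures after $m$ along $\varepsilon$ are included in $P$, whence $\varepsilon\in P$. This proves the claim.

Number the finite sequences injectively, so that proper extensions receive larger numbers. Let $\rho_i(\varepsilon)$ be the number of the longest initial segment of $\varepsilon$ in $M_i$. The nonempty level sets of $\rho_i$ are the closed sets $\gamma_i(m)$ for $m\in M_i$. On $[e]$, the function $\rho_i$ takes its least value exactly on $\gamma_i(e)$.

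Order the streams lexicographically by $(\rho_0(\varepsilon),\rho_1(\varepsilon),\dots)$. Among streams tied in this order, put those on which $\delta$ is ever true below the others. Let $\Gamma$ consist of the nonempty downward closed sets of the resulting total preorder.

By $(*)$, the streams in $\mathrm{cl}(\delta(e))$ minimize all the $\rho_i$ on $[e]$ simultaneously, and no other streams in $[e]$ do. By proposition 1(2) and the persistence of truth, $\delta$ is ever true on such a stream just in case it lies in $\delta(e)$. So $\delta(e)$ is the set of least streams in $[e]$. Hence $\Gamma$ is a nest satisfying (a).

For (b), fix $i$ and write $\rho=(\rho_0,\dots,\rho_i)$. Let $\Delta$ consist of $\mathcal N$ and the sets
$$\mathcal S_t=\{\varepsilon:\rho(\varepsilon)\le_{\rm lex}t\},\qquad t\in\mathrm{range}(\rho).$$
Then $\Delta\subseteq\Gamma$, and $\Delta$ is a Grove system because the $(i+1)$-tuples of natural numbers are well-ordered lexicographically. The core of $\mathcal S_t$ is
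$$\bigcup_{j\le i}\ \bigcup_{v<t_j}\{\varepsilon:\rho_0(\varepsilon)=t_0,\ \dots,\ \rho_{j-1}(\varepsilon)=t_{j-1},\ \rho_j(\varepsilon)=v\},$$
a finite union of closed sets. If $\mathcal N$ is not one of the $\mathcal S_t$, it is its own core. Finally, $\Delta([e])=\bigcap_{j\le i}\gamma_j(e)$, on which $\mathcal Q_i$ is locally constant by the claim. □

## 5. DATA IN ARBITRARY ORDER

We now adopt the setting of Baltag, Gierasimczuk and Smets (2016). Let $W$ be any set of worlds, and let $\mathcal O$ be a countable family of subsets of $W$, with $W\in\mathcal O$. These *observations* generate a topology. A *history* $\sigma$ is a finite sequence of observations, and $[\sigma]$ is their intersection. A *stream for $w$* is an infinite sequence of observations true at $w$, such that each observation true at $w$ is entailed by some initial segment.

Questions are now partitions of $W$, and methods map histories to subsets of $W$. A method $\delta$ *truly solves* $\Pi$ if, for each $w$, each stream for $w$ and each $\mathcal Q\in\Pi$, we have $w\in\delta(\sigma)\subseteq\mathcal Q(w)$ for all sufficiently long initial segments $\sigma$.

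An agent who *conditions* a total preorder on $W$ believes whatever holds in all sufficiently low worlds of $[\sigma]$. When the set $\min[\sigma]$ of least such worlds is nonempty, it is her strongest belief. The preorder is not required to be well-founded. That requirement would already defeat universality for one question (Baltag, Gierasimczuk and Smets, 2016, proposition 2).

**Proposition 5** *Suppose that some method truly solves $\Pi$ over $(W,\mathcal O)$. Then there is a total preorder on $W$ such that, for each $w$, each stream for $w$ and each $\mathcal Q\in\Pi$,*
$$w\in\min[\sigma]\subseteq\mathcal Q(w)$$
*for all sufficiently long initial segments $\sigma$. If every observation is closed, the preorder can be given by a ranking $W\to\omega$, and hence by a Grove system.*

The proof uses the locking argument of Blum and Blum (1975). The plan of refining and then ordering a cover by locally closed sets is that of Baltag, Gierasimczuk and Smets.

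Proof: Let $\delta$ truly solve $\Pi$. Let $A_\sigma$ be the set of $w\in[\sigma]$ such that $w\in\delta(\sigma')$ whenever $\sigma\sqsubseteq\sigma'$ and $w\in[\sigma']$. These sets cover $W$. For if $w$ were in none, we could alternately extend a history true at $w$ to an error and append the next observation true at $w$. That would produce a stream for $w$ with infinitely many errors.

Each $\mathcal Q\in\Pi$ is locally constant on $B_\sigma=[\sigma]\cap\mathrm{cl}(A_\sigma)$. To see this, let $w\in B_\sigma$. Continuing $\sigma$ to a stream for $w$, we find $\sigma'\sqsupseteq\sigma$ with $w\in[\sigma']$ and $\delta(\sigma')\subseteq\mathcal Q(w)$. Given $v\in B_\sigma\cap[\sigma']$, we likewise find $\sigma''\sqsupseteq\sigma'$ with $v\in[\sigma'']$ and $\delta(\sigma'')\subseteq\mathcal Q(v)$. Since $v\in\mathrm{cl}(A_\sigma)$, there is a world in $A_\sigma\cap[\sigma'']$. It belongs to both $\delta(\sigma')$ and $\delta(\sigma'')$, so $\mathcal Q(v)=\mathcal Q(w)$.

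List the histories as $\sigma_0,\sigma_1,\dots$. Put $V_{2k}=[\sigma_k]$ and $V_{2k+1}=W\setminus\mathrm{cl}(A_{\sigma_k})$, so that $B_{\sigma_k}=V_{2k}\setminus V_{2k+1}$. Let $k(w)$ be the least $k$ with $w\in B_{\sigma_k}$. Label $w$ by the binary string of its truth values for $V_0,\dots,V_{2k(w)+1}$. A label ends at the first pair of positions $2k,2k+1$ carrying $1,0$, so no label properly extends another. Order the worlds lexicographically by label, with $0<1$.

On a stream for $w$, the set $[\sigma]$ is eventually included in every $V_j$ for which the label of $w$ has a 1. From then on, any world in $[\sigma]$ with a different label has a 1 at the first difference, and so lies above $w$. Hence
$$w\in\min[\sigma]\subseteq B_{\sigma_{k(w)}}\cap[\sigma].$$
Local constancy gives the conclusion.

If the observations are closed, so are the $B_\sigma$, and we may rank $w$ by $k(w)$ instead. The evidence eventually excludes the finitely many $B_{\sigma_j}$ with $j<k(w)$, and the last display holds again. □

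For one question, solvability and true solvability coincide, and we recover the theorem of Baltag, Gierasimczuk and Smets. The last clause of the proposition covers facts of the form $\varepsilon(n)=q$ arriving in any order.

## 6. COMPUTABLE REVISION

We return to $\mathcal N$. To speak of computable methods, we must say how a program states a conjecture. We let it enumerate axioms, each of which excludes a finite course of observations.

**Definition 3** *$\delta$ is computable $\iff$ there is a computably enumerable set $E$ of pairs of finite sequences such that, for each $e$,*
$$\delta(e)=\mathcal N\setminus\bigcup\{[d]:(e,d)\in E\}.$$

Thus the conjectures are uniformly $\Pi^0_1$ classes. The program is not required to announce which answers its axioms entail.

KSH expected the AGM axioms to restrict computable inquiry, because consistency does so in related settings (Kelly and Schulte, 1995). Under definition 3, this does not happen for true solutions over a finite alphabet.

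**Proposition 6** *Let $\Sigma$ be finite. The following statements are equivalent:*

1. *Some computable method truly solves $\Pi$.*
2. *$\mathcal N$ is the union of uniformly $\Pi^0_1$ classes $C_0,C_1,\dots$ on each of which every question in $\Pi$ is locally constant.*
3. *Some computable* AGM *method truly solves $\Pi$.*

Proof: Clearly (3) implies (1). Given $\delta$ as in (1), put
$$C_n=\{\varepsilon:\varepsilon\in\delta(\varepsilon|m)\text{ for all }m\ge n\}.$$
These classes are uniformly $\Pi^0_1$ and cover $\mathcal N$. Since $C_n\cap[e]\subseteq\delta(e)$ for $|e|\ge n$, they witness (2).

Assume (2). Take computable clopen approximations $C_{n,0}\supseteq C_{n,1}\supseteq\cdots$ with intersection $C_n$. Let $g(e)$ be the least $n$ such that $C_{n,|e|}$ meets $[e]$. Then $g$ is total and computable, $g(e)\le g(eq)$, and $g(e)\le n$ whenever $C_n$ meets $[e]$.

Enumerate a set $R$ as follows. For each $e$, search for symbols $q$ with $C_{g(e)}\cap[eq]=\emptyset$. By compactness, every such $q$ is eventually found. Handle them one at a time, putting $eq$ into $R$ unless all the other immediate extensions of $e$ are already there. Then $R$ is admissible and computably enumerable, so $\gamma_R$ is a computable AGM method.

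Fix $\varepsilon$, and let $n$ be least with $\varepsilon\in C_n$. For $j<n$, the set $C_{j,m}$ misses $[\varepsilon|m]$ for all large $m$. So there is an $m_0$ with $g(\varepsilon|m)=n$ for all $m\ge m_0$. No initial segment of $\varepsilon$ longer than $m_0$ enters $R$. Hence $\gamma_R$ is true on $\varepsilon$ from stage $m_0$ on.

Call $e$ *good* if $g(e)=n$ and $C_n$ meets $[e]$. Then $\varepsilon|m_0$ is good. If $e$ is good, some $[eq]$ meets $C_n$, and that $eq$ never enters $R$. So the proviso in the enumeration never applies at $e$. Consequently $[eq]$ meets $C_n$ for every $eq\notin R$, and then $n=g(e)\le g(eq)\le n$. Thus every such $eq$ is good.

Since $C_n$ is closed, it follows that $\gamma_R(\varepsilon|m_0)\subseteq C_n$. So $\gamma_R(\varepsilon|m)\subseteq C_n\cap[\varepsilon|m]$ for $m\ge m_0$, and local constancy completes the proof. □

The result also applies to total computable learners that converge on every stream to a *name* for the true answer to a question. To obtain (2), let $C_n$ be the set of streams on which the learner's output does not change after stage $n$.

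Neither the finite alphabet nor the requirement of finitely many errors can be dropped.

**Proposition 7**

1. *For $\Sigma=\{0,1\}$, there is a uniformly $\Sigma^0_1$ sequence of propositions $\mathcal H_n$ such that the problem $\{\{\mathcal H_n,\overline{\mathcal H_n}\}:n\in\omega\}$ is solved by a computable method satisfying* (A1), *but by no computable* AGM *method.*
2. *For $\Sigma=\{0,1\}$, the same holds for a single question $\{\mathcal H,\overline{\mathcal H}\}$ with $\mathcal H$ open.*
3. *For $\Sigma=\omega$, there is a $\Pi^0_1$ class $\mathcal H$ such that the problem with the one question $\{\mathcal H,\overline{\mathcal H}\}$ is truly solved by a computable method, but is solved by no computable* AGM *method.*

The appendix contains the proof. By part 2, the computable version of KSH's proposition 3 fails for both uniform and piecemeal discovery. In parts 1 and 2 the successful method is consistent and entails its data, so the failure is due to (A2).

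## 7. CONSERVATISM, ERROR, AND COMPUTATION

For ideal agents, conservatism is compatible with eventual truth on every stream on which a given reliable method attains it. Each refutation suffered by the conservative can be charged to a different, earlier error of her rival. When infinitely many errors are unavoidable, the structure found by KSH survives one question at a time, inside a single nest of spheres.

For computable agents, the distinction between finitely and infinitely many errors matters more. Over a finite alphabet, it is the more demanding standard of success for which AGM revision is universal. We have not shown that the numerical bound of proposition 2 can be kept in propositions 5 and 6, nor have we considered postulates for iterated revision beyond the AGM axioms.

## APPENDIX: PROOF OF PROPOSITION 7

Say that a method *decides* $P$ if it answers $\{P,\overline P\}$. A method satisfying (A1) automatically succeeds at streams outside the boundary of $P$.

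Proof of 1 and 2: Let $\eta_0,\eta_1,\dots$ effectively list all computable methods over $\{0,1\}$. Put $\delta(0^n)=\{0^\omega\}$. For every other $e$, begin with $\delta(e)=[e]$ and remove fans as directed below. For each $i$ we work against $\eta_i$ inside $[0^i1]$, in rounds, while enumerating an open set $Z_i$. The first round has base $0^i1$.

In a round with base $a$, write $K=\eta_i(a)$ and $u_{jk}=a0^j10^k1$. The sequences $u_{jk}$ are pairwise incomparable. For each $j$, search for a $k$ with $K\cap[u_{jk}1]=\emptyset$, and let $k(j)$ be the first found. By compactness, the search succeeds if there is such a $k$. Put
$$A=\bigcup_{k(j)\text{ defined}}[u_{j,k(j)}0],\qquad B_j=\bigcup_k[u_{jk}1].$$
Remove $A$ from each $\delta(a0^j)$, and remove $B_j$ from each $\delta(a0^j10^k)$. These enumerations continue forever.

The round *closes* if we find a $j$ such that $k(j)$ is defined and $K\cap[u_{j,k(j)}0]=\emptyset$. For the first such $j$ found, put $u=u_{j,k(j)}$, so that $K\cap[u]=\emptyset$. We then take three steps:

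- Add $[a]\setminus[u]$ to $Z_i$.
- For each $e$ with $a\sqsubseteq e\sqsubseteq u0$, intersect $\delta(e)$ with $G=[u01]\cup[u1]$.
- Begin a new round with base $u00$.

This defines a computable method $\delta$.

*The method $\delta$ satisfies (A1).* A round alters conjectures only at extensions of its own base, and at no extension of the next base. So each conjecture is altered by at most one round. Apart from the intersection with $G$, the conjecture $\delta(a0^j)$ retains $a0^\omega$, and $\delta(a0^j10^k)$ retains $a0^j10^\omega$. Suppose $\delta(e)$ is intersected with $G$. If $e$ has the form $a0^l$, it retains $[u1]$, which misses $A$. Otherwise it retains $[u01]$, which misses every $B_j$ of that round.

*The method $\delta$ decides every $A$, $B_j$ and $Z_i$.* The only possible boundary point of $A$ is $a0^\omega$. It lies outside $A$, and the conjectures along it exclude $A$ from $a$ on. The same argument applies to $B_j$ and its boundary point $a0^j10^\omega$.

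If only finitely many rounds for $i$ close, then $Z_i$ is clopen. Otherwise the bases converge to a stream $x\notin Z_i$, which is the only boundary point of $Z_i$. Each $\delta(x|n)$ with $n>i$ is included in the set $G$ of some round, and every such $G$ misses $Z_i$.

*If $\eta_i$ is an AGM method, it fails to decide one of these sets.* There are three cases. In each we specify a set $P_i\subseteq[0^i1]$.

Case 1: every round closes. Put $P_i=Z_i$. For each base $a$, condition (A1) gives $\emptyset\ne\eta_i(a)\subseteq[a]\setminus[u]\subseteq Z_i$. So $\eta_i$ entails $Z_i$ infinitely often along $x\notin Z_i$.

Case 2: some round never closes, and in it some $k(j)$ is undefined. Put $P_i=B_j$ for such a $j$. The closed set $K$ meets every $[u_{jk}1]$, so it contains $a0^j10^\omega$. Thus $B_j$ is not clopen in $K$, and by proposition 1(3), $\eta_i$ does not decide it.

Case 3: some round never closes, and in it every $k(j)$ is defined. Put $P_i=A$. Now $K$ meets every $[u_{j,k(j)}0]$, so it contains $a0^\omega$. Thus $A$ is not clopen in $K$, and proposition 1(3) applies again.

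The sets $A$, $B_j$ and $Z_i$ form a uniformly $\Sigma^0_1$ family, if we count the sets of a round that never begins as empty. This proves part 1.

For part 2, let $\mathcal H$ be the union of the $P_i$ for which $\eta_i$ is an AGM method. It is open, and it agrees with $P_i$ on $[0^i1]$ for each such $i$. The method $\delta$ decides it on each fan $[0^i1]$, and also at $0^\omega$. The failure of $\eta_i$ in each of the three cases takes place inside $[0^i1]$, so no computable AGM method decides $\mathcal H$.

Proof of 3: The argument is in the spirit of Kelly and Schulte (1995). By a theorem of Kleene (1955), there is a computable tree $T\subseteq\omega^{<\omega}$ whose set $\mathcal H$ of infinite paths is nonempty and has no hyperarithmetic member. The method that conjectures $\mathcal H\cap[e]$ for $e\in T$, and $[e]$ otherwise, is computable and truly solves the problem.

Let $\gamma$ be a computable AGM method. The statement that $eq$ is a refutation of $\gamma$ is $\Pi^1_1$. By (A1) and (A2), it is equivalent to $\gamma(eq)\not\subseteq\gamma(e)$, which is $\Sigma^1_1$. So $R_\gamma$ is hyperarithmetic. Each $\gamma(e)$ is closed, so by proposition 1(2) it contains the stream obtained from $e$ by always taking the least immediate extension outside $R_\gamma$. That stream is hyperarithmetic. Hence no conjecture of $\gamma$ entails $\mathcal H$, and $\gamma$ fails on every member of $\mathcal H$. □

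## NOTES

[1] This construction has a close relative in analysis, the first return recovery of functions of Baire class one (Darji and Evans, 1995; Lecomte, 2003).

[2] For uniform discovery, propositions 4(2) and 5(2) of KSH require one stage by which all of $\Lambda$ is decided, given the conjecture. Over an infinite alphabet that is too strong, and local constancy is the appropriate condition. For example, the method $e\mapsto[e]$ settles whether $\varepsilon(\varepsilon(0)+1)=0$, but by no fixed stage.
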